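# Macroscopic Causes: Coarse Grainings of Independent Copies of a Finite Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a population of independent copies of a finite stochastic causal model has a *macroscopic cause*. By this we mean an exact coarse graining of one of its mechanisms in which the causes have boundedly many outcomes, their effects stay a fixed distance apart, and arbitrarily many individuals matter. The effect may be read off using auxiliary randomness.

For coarse grainings that treat the individuals symmetrically, we answer this for every finite mechanism, by a condition on a single individual involving roots of unity. If any two inputs of the mechanism share a possible output, symmetry need not be assumed, and the condition says that an exact test of unanimity is available. We also classify the properties of a population that such a noisy mechanism can transmit, among those unaffected by adding individuals in some reference state. They are precisely the properties definable in first-order logic with two variables.

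## Introduction

A vaccination campaign is said to prevent an outbreak, although it is individual people who are vaccinated and individual people who fall ill. Statements of this kind promote a causal relationship between individuals to one between summaries of a population. For the promotion to be exact, any two populations with the same summarised cause must have the same distribution of summarised effects.

Fong's category of stochastic causal models [8, Chapter 5] has just this requirement built into its morphisms. He remarks that coarse grainings are consequently rare, apart from finely tuned exceptions. Now a population of $n$ independent copies of one model is very finely tuned, and the number of ways to summarise it is doubly exponential in $n$. Do new coarse grainings appear as the population grows, simple enough to have only a few outcomes, but involving everyone? We shall see that they sometimes do, and that in two broad settings one can tell by inspecting a single individual.

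### Overview of the literature

Three bodies of work are relevant. The first concerns causal abstraction. Spirtes and Scheines [18] point out that intervening on an aggregate can be ambiguous, and Rubenstein et al. [16] give exact aggregations of certain linear models by averaging. Categorical accounts are developed by Rischel and Weichwald [15] and by Lorenz and Tull [13]. Our concern is whether abstractions of a prescribed size exist at all.

The second, and closest, concerns tensor powers of Markov operators. Filmus, Lifshitz, Minzer and Mossel [7] study the binary mechanism that fixes $0$ and preserves $1$ with probability $\rho$. For $\rho\le\frac12$ they describe the $[0,1]$-valued functions that its powers send to multiples of Boolean functions. At $\rho=\frac12$ parity is sent to half of disjunction, and this is the prototype of what we call a veto. Work on secure non-interactive simulation [3, 11] proves that certain reductions use essentially boundedly many coordinates. There a commuting square is required both from cause to effect and back. A morphism of causal models supplies only the first square.

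The third supplies our tools. Szegő [19] showed that an approximate recurrence forces periodicity on a sequence with finitely many values. Kari and Szabados [10] study polynomial recurrences for such arrays of integers. Neutral letters, and the use of Ramsey's theorem alongside them, come from the logic of words [2].

### Outline

Chapter 1 poses the question and gives the basic construction. In Chapter 2 we pass to a limit, replacing a family of coarse grainings by a bounded functional on a seminormed algebra. It then remains to extract a character of that algebra. Chapter 3 does so in the symmetric case, using harmonic analysis and arithmetic. Chapter 4 does so for noisy mechanisms, using finite monoids.

### New contributions

To my knowledge the following three results are new. All concern finite mechanisms, independent individuals and exact coarse grainings.

- **Theorem 3.1** characterises the mechanisms with a macroscopic cause that is symmetric in the individuals. Nothing further is assumed of the mechanism.
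- **Theorem 4.1** characterises the mechanisms with any macroscopic cause, assuming that every two inputs share a possible output.
- **Theorem 4.5** identifies the languages with a neutral letter that such mechanisms can transmit.

Example 3.5 shows that our criterion fails when neither symmetry nor noise is assumed, and we leave that case open. The results concern one mechanism at a time. Their negative halves apply in any causal structure. Their positive halves give coarse grainings of the whole model provided that no direct cause of the variable in question is an ancestor of another.

## Chapter 1. Preliminaries on Populations

### 1.1 Summaries and responses

Fix a directed acyclic graph. A *finite stochastic causal model* $P$ assigns to each vertex $v$ a nonempty finite set $Pv$ and a stochastic matrix $P_v\colon P(\mathrm{pa}\,v)\to Pv$, its *mechanism*. Here $P(\mathrm{pa}\,v)$ is the product of the sets assigned to the parents of $v$. By [8, §5.1], a morphism $\alpha\colon P\Rightarrow Q$ is a family of deterministic maps $\alpha_v\colon Pv\to Qv$ with

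$$\alpha_v\circ P_v=Q_v\circ\alpha_{\mathrm{pa}\,v}. \tag{1}$$

It is a *coarse graining* if every $\alpha_v$ is surjective.

Models may be tensored vertex by vertex, and $P^{\otimes n}$ describes $n$ independent individuals. Let $T$ be the trivial model on the unit interval [8, §5.2], each of whose mechanisms ignores its input and returns Lebesgue measure. It serves as a source of auxiliary randomness.

**Definition 1.1** (Summary). A *summary* of $n$ individuals is a morphism $P^{\otimes n}\otimes T\Rightarrow Q$ with $Q$ finite.

Fix a vertex $c$ and write its mechanism as $K\colon A\to B$, where $A=\prod_v A_v$ is a product over the parents of $c$. We write $K_a$ for the distribution of the output on input $a$. Measures are column vectors and functions are row vectors, so $\phi K$ is the function sending $a$ to the mean of $\phi$ under $K_a$. A configuration $x\in A^n$ has a component $x^v\in A_v^n$ for each parent.

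**Definitions 1.2** (Response, type, width). A *response* is a stochastic map $r=\sigma\circ K^{\otimes n}\colon A^n\to Z$, where $Z$ is finite and $\sigma\colon B^n\to Z$ is stochastic. It has *type* $(q,\epsilon)$, where $\epsilon>0$, if:

1. there are functions $\beta_v$ on $A_v^n$, with at most $q$ joint values, such that the distribution $r(x)$ depends only on $(\beta_v(x^v))_v$; and
2. any two distinct distributions $r(x)$ have total variation distance at least $\epsilon$.

Its *width* is the number of individuals on which it depends. It is *anonymous* if it is invariant under permutations of the individuals.

Fixing the inputs of some individuals turns a response into a response of the same type, and preserves anonymity. Responses record what a summary does at $c$.

**Proposition 1.3.** *Let $\alpha$ be a summary such that $|Q(\mathrm{pa}\,c)|\le q$ and distinct columns of $Q_c$ are at distance at least $\epsilon$. Then $Q_c\circ\alpha_{\mathrm{pa}\,c}$ is a response of type $(q,\epsilon)$. Conversely, if no parent of $c$ is an ancestor of another, every response of type $(q,\epsilon)$ arises in this way from a coarse graining.*

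*Proof.* Let $\sigma(y)$ be the law of $\alpha_c(y,\omega)$ for uniform $\omega\in[0,1]$. By (1), the map $Q_c\circ\alpha_{\mathrm{pa}\,c}$ ignores the auxiliary coordinates and equals $\sigma\circ K^{\otimes n}$. We may take $\beta_v=\alpha_v(-,0)$.

For the converse, let $U$ be the set of proper ancestors of parents of $c$. It contains neither $c$ nor any parent of $c$, and it contains all parents of vertices in $U\cup\mathrm{pa}\,c$. Define $\alpha$ as follows.

- For $v\in U$, let $\alpha_v$ be the projection to $(Pv)^n$, and put $Q_v=P_v^{\otimes n}$.
- For $v\in\mathrm{pa}\,c$, let $\alpha_v$ be $\beta_v$, and put $Q_v=\beta_v\circ P_v^{\otimes n}$.
- Let $\alpha_c(y,\omega)$ use $\omega$ to sample from $\sigma(y)$, and let $Q_c$ be the map induced by $r$.
- Send all other variables to a point.

Taking each $Qv$ to be the image of $\alpha_v$, every equation (1) holds. ∎

**Definition 1.4** (Macroscopic cause). The mechanism $K$ *has a macroscopic cause* if, for some $q$ and $\epsilon$, it has responses of type $(q,\epsilon)$ and arbitrarily large width. It has an *anonymous* macroscopic cause if these responses may be chosen anonymous.

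Both bounds are needed for the question to have content. Without a bound on $q$ we could decline to summarise at all. Without a bound on $\epsilon$, parity would serve for a bit flipped with probability $\frac13$, although its effect is exponentially small in $n$.

### 1.2 Tallies and vetoes

**Definitions 1.5** (Tally, veto). A *tally* for $K$ is a nonconstant function $u\colon A\to\mathbb C$ such that:

1. $u=\phi K$ for some $\phi\colon B\to\mathbb C$ with $|\phi|\le1$; and
2. $u(a)=\prod_v u_v(a_v)$, where every value of every $u_v$ is zero or a root of unity.

A *veto* is a tally with values in $\{0,1\}$.

A veto is therefore the indicator function of a nonempty proper subset $\prod_vN_v$ of $A$, and its $\phi$ may be taken real. Its existence can be checked by one linear program for each such subset.

**Proposition 1.6.** *A mechanism with a tally has an anonymous macroscopic cause.*

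*Proof.* After multiplying by a root of unity, we may assume that $u(e)=1$ for some $e\in A$. Let $\sigma$ return a bit, equal to $1$ with probability $\frac12(1+\mathrm{Re}\prod_i\phi(y_i))$. By independence, the resulting response returns $1$ with probability

$$\tfrac12\Big(1+\mathrm{Re}\prod_v\beta_v(x^v)\Big),\qquad\text{where }\beta_v(x^v)=\prod_{i=1}^n u_v(x^v_i).$$

The $\beta_v$ take values in a finite set independent of $n$, so all these responses have a common type. They are anonymous. Since $\mathrm{Re}\,u(a)<1$ for some $a$, they have width $n$. ∎

**Example 1.7** (Erasure). The *erasure mechanism* $A\to A\sqcup\{?\}$ of rate $\theta\in(0,1]$ returns $?$ with probability $\theta$, and otherwise returns its input. Suppose that there is one parent and that $|A|\ge2$. A veto $1_N$ must have $\phi=1$ on $N\cup\{?\}$ and $\theta+(1-\theta)\phi(a)=0$ for $a\notin N$. Hence a veto exists exactly when $\theta\le\frac12$. The corresponding cause is the statement that every individual lies in $N$.

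## Chapter 2. The Algebra of a Mechanism

To prove converses to Proposition 1.6, we need a single object that stands for a whole family of responses.

### 2.1 A seminorm

Choose a *reference input* $e=(e_v)\in A$, and let

$$M=\prod_v\,(A_v\setminus\{e_v\})^*$$

be the product of the free monoids on the remaining outcomes. There is a surjective homomorphism $A^*\to M$, which separates a word into its components and deletes each $e_v$. In particular $e$ maps to $1$. We use the same symbol for a word and its image.

Let $R$ be the complex monoid algebra of $M$. Functions on $M$ will be extended linearly to $R$. By padding words with $e$, every $\mu\in R$ can be represented as a linear combination $\mu'\in\mathbb C^{A^n}$ of words of one length. Define

$$\|\mu\|=\inf\,\|K^{\otimes n}\mu'\|_1,$$

the infimum being over all $n$ and all such representatives.

Appending $e$ to all words of $\mu'$ does not change $\|K^{\otimes n}\mu'\|_1$, so this is a seminorm. Concatenating representatives gives $\|\mu\nu\|\le\|\mu\|\|\nu\|$. Elements of $M$ have seminorm at most $1$.

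**Lemma 2.1.** *Let $\chi\colon R\to\mathbb C$ be a unital algebra homomorphism with $|\chi(\mu)|\le\|\mu\|$ for all $\mu$. Then $\chi|_A=\phi K$ for some $\phi$ with $|\phi|\le1$. If moreover the values of $\chi|_A$ are zero or roots of unity, and are not all $1$, then $\chi|_A$ is a tally.*

*Proof.* For $\mu\in\mathbb C^A$ we have $|\chi(\mu)|\le\|K\mu\|_1$. So $K\mu\mapsto\chi(\mu)$ is a well-defined functional of norm at most $1$ on a subspace of $\ell^1(B)$. The Hahn–Banach theorem gives $\phi$.

In $M$ we have $a=\prod_v\hat a_v$, where the letter $\hat a_v$ agrees with $a$ at $v$ and with $e$ elsewhere. This gives the product form. As $\chi(e)=1$, the last hypothesis makes $\chi|_A$ nonconstant. ∎

### 2.2 Limit responses

An individual $i$ is *sensitive* for $r$ at $x$ if some change of $x_i$ alone changes $r(x)$. The following is Simon's theorem [17], whose proof works for any alphabet.

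**Lemma 2.2.** *If at most $s$ individuals are sensitive at each configuration, then $r$ has width at most $s|A|^{2s}$.*

*Proof.* First, a nonempty subset of $A^l$ that contains at least $d$ full coordinate lines through each of its points has at least $|A|^d$ elements. This follows by induction on $d$: slicing across one such line gives $|A|$ nonempty sets with the same property for $d-1$.

Suppose that $r$ depends on individual $i$. Let $Z_i\subseteq A^{n-1}$ consist of the configurations $z$ of the others at which $i$ is sensitive. For $z\in Z_i$, choose $a,a'$ with $r(z,a)\ne r(z,a')$. At most $2s$ individuals are sensitive at either of these two points, and in every other direction the line through $z$ lies in $Z_i$. Thus $Z_i$ has density at least $|A|^{-2s}$. The sum of these densities is the average number of sensitive individuals, which is at most $s$. ∎

**Definition 2.3** (Limit response). A *limit response* is a nonconstant function $F\colon M\to\mathbb R$, with finitely many values, such that $|F(\mu)|\le\|\mu\|$ for all $\mu\in R$. It is *anonymous* if $F(w)$ is unchanged by permuting the letters of $w\in A^*$.

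**Proposition 2.4.** *If $K$ has a macroscopic cause, then it has a limit response for some reference input. If the cause is anonymous, the limit response may be taken anonymous.*

*Proof.* By Lemma 2.2, there are responses of one type $(q,\epsilon)$ with arbitrarily many individuals sensitive at one configuration. For each sensitive individual, record its input and a replacement that changes the response. Keep the individuals with the most common record and fix the rest. Passing to a subsequence, we obtain letters $e,e'$ and responses on arbitrarily many individuals such that replacing any one entry of $ee\cdots e$ by $e'$ changes the response.

Number the values of each $\beta_v$ by elements of $\{1,\dots,q\}$, and fix $k$. For $j\le k$, colour a set of $j$ individuals by the following list: for each parent $v$ and each word in $A_v^j$, the value of $\beta_v$ when that word is placed on the set, in order, with $e_v$ elsewhere. The number of colours does not depend on the size of the population. By Ramsey's theorem, a large enough population contains $k$ individuals whose $j$-element subsets have a single colour, for every $j\le k$.

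Fix all other individuals at $e$. Now $\beta_v(x^v)$ depends only on the word obtained by deleting $e_v$ from $x^v$. So the resulting response $r_k$ depends only on the image of $x\in A^k$ in $M$.

Choose an event whose probabilities under $r_k(e^k)$ and $r_k(e'e^{k-1})$ differ by at least $\epsilon$. For a word $w$ of length at most $k$, let $F_k(w)$ be its probability under $r_k(we^{k-|w|})$. Along a subsequence, the $F_k$ converge pointwise to a function $F$ on $A^*$. This function factors through $M$, takes at most $q$ values, and satisfies $|F(e')-F(1)|\ge\epsilon$. Anonymity also passes to the limit.

Finally, for $k\ge n$ the restriction of $F_k$ to $A^n$ is $gK^{\otimes n}$ for some $g$ with $0\le g\le1$. Hence $|F_k(\mu')|\le\|K^{\otimes n}\mu'\|_1$ for $\mu'\in\mathbb C^{A^n}$, and the same is true of $F$. ∎

## Chapter 3. Anonymous Causes

The usual summaries of a population depend only on how many individuals have each outcome. This chapter shows that causes of this kind exist only when Proposition 1.6 already provides one.

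**Theorem 3.1.** *A finite mechanism has an anonymous macroscopic cause if and only if it has a tally.*

### 3.1 Functions on a lattice with finitely many values

Let $\mathbb T^k\subseteq\mathbb C^k$ be the unit torus. A Laurent polynomial $p=\sum_hp_ht^h$ acts on functions $H\colon\mathbb Z^k\to\mathbb C$ by $(pH)(z)=\sum_hp_hH(z+h)$.

A bounded $H$ defines a distribution $\hat H$ on $\mathbb T^k$ by $\langle\hat H,t^z\rangle=H(z)$. We have $\widehat{pH}=p\hat H$. The decay of Fourier coefficients gives, for smooth $\psi$,

$$|\langle\hat H,\psi\rangle|\le C_k\|H\|_\infty\|\psi\|_{C^{k+1}}. \tag{2}$$

The *spectrum* of $H$ is the support of $\hat H$. A *torsion point* is a point of $\mathbb T^k$ whose coordinates are roots of unity. We call $H$ *periodic* if it is invariant under $m\mathbb Z^k$ for some $m\ge1$. In that case $\hat H$ is a finite combination of point masses at torsion points.

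The next lemma is due to Kari and Szabados [10] when $H$ has integer values. We adapt their use of the Frobenius map to complex values. We shall need the Skolem–Mahler–Lech theorem [12]: a complex linear recurrence sequence with infinitely many zeros vanishes on an infinite arithmetic progression.

**Lemma 3.2.** *Let $H\colon\mathbb Z^k\to\mathbb C$ have finitely many values and be annihilated by a nonzero Laurent polynomial. Then it is annihilated by a product of factors $t^h-\zeta$, with each $h$ a primitive vector and each $\zeta$ a root of unity.*

*Proof.* Let $gH=0$, where $g=\sum_jg_jt^{h_j}$ with the $g_j$ nonzero and the $h_j$ distinct. Let $E$ be the finite set of nonzero numbers $\sum_jg_j\lambda_j$, where the $\lambda_j$ range over the values of $H$. Let $O\subseteq\mathbb C$ be the ring generated by these values, the $g_j$, and the inverses of the elements of $E$.

There are ring homomorphisms $O\to\mathbb F_\ell$ for infinitely many primes $\ell$. Indeed, the quotient of $O\otimes\mathbb Q$ by a maximal ideal is a number field. So $O$ maps to some $\mathbb Z[\vartheta,1/N]$ with $\vartheta$ an algebraic integer, and the minimal polynomial of $\vartheta$ has a root modulo infinitely many primes.

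For such an $\ell$, put $g^{(\ell)}=\sum_jg_jt^{\ell h_j}$. This has the same image over $\mathbb F_\ell$ as $g^\ell$, so every value of $g^{(\ell)}H$ maps to zero. These values lie in $E\cup\{0\}$, and the elements of $E$ are units of $O$. Hence $g^{(\ell)}H=0$.

Let $Y\subseteq(\mathbb C^*)^k$ be the zero set of the annihilator of $H$, and let $t\in Y$. The sequence $n\mapsto\sum_jg_j(t^{h_j})^n$ has infinitely many zeros, so it vanishes on a progression with some difference $m\ge1$. By the Vandermonde determinant, two of the numbers $t^{mh_j}$ coincide. Thus $Y$ is covered by the countably many hypersurfaces $t^h=1$ with $h\ne0$.

An irreducible complex variety is not a countable union of proper subvarieties, so finitely many of these hypersurfaces suffice. By the Nullstellensatz, a product of polynomials $t^h-1$ annihilates $H$. Each of these splits into factors of the stated form. ∎

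**Proposition 3.3.** *Let $H\colon\mathbb Z^k\to\mathbb C$ have finitely many values. If its spectrum lies in a semialgebraic set $\Omega\subseteq\mathbb T^k$ with finitely many torsion points, then $H$ is periodic.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. For $k\ge1$, every nonempty open subset of $\mathbb T^k$ has infinitely many torsion points, so $\Omega$ has empty interior. Write $\Omega$ as a finite union of nonempty sets defined by equations and strict inequalities in real trigonometric polynomials. Each of these sets must involve a nontrivial equation. So some nonzero Laurent polynomial $p$ vanishes on $\Omega$.

A compactly supported distribution of order at most $d$ annihilates any smooth function whose derivatives up to order $d$ vanish on its support [9, Theorem 2.3.3]. By (2), therefore, $p^{k+2}H=0$. Lemma 3.2 now gives a product of $s$ factors $t^h-\zeta$ that annihilates $H$. We use a second induction, on $s$, noting that the hypotheses on $H$ are preserved by the action of Laurent polynomials. If $s=0$ then $H=0$.

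Suppose that $s=1$. After a change of basis of $\mathbb Z^k$, the factor is $t_k-\zeta$. Then $H(z',j)=\zeta^jH'(z')$ for a function $H'$ on $\mathbb Z^{k-1}$. Its spectrum lies in $\{t':(t',\zeta)\in\Omega\}$, a semialgebraic set with finitely many torsion points. So $H'$ is periodic, and hence so is $H$.

Suppose that $s>1$, and let $t^h-\zeta$ be one of the factors. Then $(t^h-\zeta)H$ has some period $m$. For each coordinate $j$, the function $(t_j^m-1)H$ is therefore annihilated by $t^h-\zeta$, and so has some period $m'$. It follows that $(t_j^{mm'}-1)^2H=0$. A bounded arithmetic progression is constant, so $(t_j^{mm'}-1)H=0$. Thus $H$ is periodic. ∎

### 3.2 Finding a tally

*Proof of Theorem 3.1.* One direction is Proposition 1.6. For the other, let $F$ be an anonymous limit response, and suppose that $K$ has no tally. We regard $F$ as a function on $\mathbb N^D$, where $D=\bigsqcup_v(A_v\setminus\{e_v\})$. As $F$ is nonconstant, there is a basis vector $d$ for which

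$$H_0(x)=F(x+d)-F(x)$$

is not identically zero. This function has finitely many values, and its translates are bounded by $2\|\mu\|$ on each $\mu\in R$.

*We first pass from $\mathbb N^D$ to a lattice.* Choose $J\subseteq D$ maximal such that the support of $H_0$ contains a sequence of points whose $J$-coordinates all tend to infinity. The empty set has this property. By maximality, the other coordinates of a point in the support are uniformly bounded once its $J$-coordinates are all large enough.

Consider the $y\in\mathbb N^{D\setminus J}$ for which the support contains points $(z_i,y)$ with all coordinates of $z_i$ tending to infinity. By the previous sentence these $y$ form a nonempty finite set. Take $y$ maximal in this set for the coordinatewise order, together with such a sequence $z_i$. Along a subsequence, the values

$$H_0(z_i+z,\;y+y')$$

are eventually constant for every $z\in\mathbb Z^J$ and $y'\in\mathbb N^{D\setminus J}$. By maximality of $y$, the limit is zero when $y'\ne0$. Write $H(z)$ for the limit when $y'=0$. Then $H$ has finitely many values, and $H(0)\ne0$.

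*We next locate the spectrum of $H$.* For $t\in\mathbb T^J$, let $\chi_t\colon R\to\mathbb C$ be the homomorphism that sends each generator $j\in J$ to $t_j$, and the other generators to zero. For $\mu\in R$, put $p_\mu(t)=\chi_t(\mu)$. Since the limit above vanishes for $y'\neq0$, each value of $p_\mu H$ is a limit of values on $\mu$ of translates of $H_0$. Applying this to $\mu^l$ gives

$$\|p_\mu^lH\|_\infty\le2\|\mu\|^l.$$

Let $\rho>\|\mu\|$, and let $\psi$ be a smooth function supported where $|p_\mu|>\rho$. By (2),

$$\langle\hat H,\psi\rangle=\big\langle\widehat{p_\mu^lH},\;p_\mu^{-l}\psi\big\rangle=O\big(l^{|J|+1}\|\mu\|^l\rho^{-l}\big),$$

which tends to zero as $l\to\infty$. Hence $|\chi_t(\mu)|\le\|\mu\|$ for every $t$ in the spectrum and every $\mu$. By Lemma 2.1, the spectrum lies in

$$\Omega=\{t\in\mathbb T^J:\ \chi_t|_A=\phi K\text{ for some }\phi\text{ with }|\phi|\le1\}.$$

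This set is semialgebraic, by the Tarski–Seidenberg theorem.

*We now obtain a contradiction.* If $t\in\Omega$ is a torsion point, then $\chi_t|_A$ is a tally, unless $J=D$ and $t=(1,\dots,1)$. So $\Omega$ has at most one torsion point, and $H$ is periodic by Proposition 3.3. Its spectrum is then a nonempty set of torsion points. This forces $J=D$, with $H$ a nonzero constant. But then $F(x+d)-F(x)$ equals that constant along arbitrarily long runs in the direction $d$, which is impossible as $F$ is bounded. ∎

### 3.3 Examples: triangles and quaternions

**Example 3.4** (A mixed treatment). Suppose that three treatments produce three different outcomes with certainty, while a fourth produces them with positive probabilities $\pi_1,\pi_2,\pi_3$. For nonconstant $\phi$ with $|\phi|\le1$ we have $|\sum_b\pi_b\phi(b)|<1$. So a tally is the same as a nonzero solution of

$$\pi_1\zeta_1+\pi_2\zeta_2+\pi_3\zeta_3=0$$

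in which each $\zeta_b$ is zero or a root of unity.

An anonymous macroscopic cause therefore exists exactly when two of the $\pi_b$ are equal, or the $\pi_b$ are the sides of a possibly degenerate triangle whose angles are rational multiples of a right angle. There is one for the proportions $1:\sqrt3:2$, and none for $3:4:5$.

**Example 3.5** (Order can be essential). Let $\Gamma$ be the binary icosahedral group, consisting of 120 unit quaternions. The space

$$W=\Big\{\pi\in\mathbb R^\Gamma:\ \sum_\gamma\pi_\gamma\gamma=0\Big\}$$

contains the uniform distribution, so it has a basis $\Pi$ of strictly positive distributions. Let $K\colon\Gamma\sqcup\Pi\to\Gamma$ have one parent, copy each $\gamma\in\Gamma$, and sample from each $\pi\in\Pi$.

The expected value of $\mathrm{Re}(y_1\cdots y_n)$ is $\mathrm{Re}(x_1\cdots x_n)$ if all $x_i\in\Gamma$, and zero otherwise. As in Proposition 1.6, this gives a macroscopic cause.

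On the other hand, suppose that $\phi K$ is a tally. As in Example 3.4, $\phi$ annihilates $\Pi$, and hence $W$. So it extends to a real-linear map $\mathbb R^4\to\mathbb C$. Now $\Gamma$ is a spherical 11-design [5], meaning that polynomials of degree at most 11 have the same average over $\Gamma$ as over the unit sphere. The nonnegative polynomial $|\phi|^4(1-|\phi|^2)^2$ has degree at most 8 and vanishes on $\Gamma$, so it vanishes on the sphere. The sphere is connected and meets the kernel of $\phi$, so $\phi=0$, a contradiction. Thus $K$ has a macroscopic cause, but no anonymous one.

## Chapter 4. Noisy Mechanisms

Call $K$ *noisy* if the supports of $K_a$ and $K_{a'}$ meet for all $a,a'\in A$. This allows many zero entries, and includes every erasure mechanism. We show that for such mechanisms the phenomenon of Example 3.5 cannot occur.

**Theorem 4.1.** *For a finite noisy mechanism, the following are equivalent:*

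1. *it has a macroscopic cause;*
2. *it has an anonymous macroscopic cause;*
3. *it has a veto.*

### 4.1 The syntactic monoid of a limit response

The key observation is that an individual can be lost in a crowd. If its output is one that the reference input might also have produced, then among many reference individuals it has effectively been deleted.

**Lemma 4.2.** *If $0<\lambda\le K_a(\operatorname{supp}K_e)$, then $\|a-\lambda\|\le1-\lambda$ in $R$.*

*Proof.* Write $K_a=\lambda\pi+(1-\lambda)\pi'$, where $\pi,\pi'$ are distributions and $\pi$ has a density $\psi$ with respect to $K_e$. Represent $a-\lambda$ by

$$\mu'=\frac1n\sum_{i=1}^ne^{i-1}ae^{n-i}-\lambda e^n.$$

Then $K^{\otimes n}\mu'$ is the sum of two terms. One is $1-\lambda$ times a distribution. The other is $\lambda$ times the signed measure with density $\frac1n\sum_i(\psi(y_i)-1)$ with respect to $K_e^{\otimes n}$. This density is an average of independent, identically distributed variables of mean zero, so its $L^1$ norm is $O(n^{-1/2})$. Let $n\to\infty$. ∎

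The *syntactic monoid* of a function $F$ on $A^*$ is the quotient of $A^*$ identifying $w$ with $w'$ when $F(xwy)=F(xw'y)$ for all $x,y$.

A finite monoid $\mathcal M$ belongs to the class $\mathbf{DA}$ if $psp=p$ whenever $p$ is idempotent and $s$ is a product of factors of $p$ [6]. For a surjective homomorphism $h\colon A^*\to\mathcal M$, this is equivalent to the condition

$$h(w)h(w')h(w)=h(w)\quad\text{if $h(w)$ is idempotent and every letter of $w'$ occurs in $w$.} \tag{3}$$

Indeed, the letters of $w$ give factors of $h(w)$, and several factorisations of an idempotent may be concatenated into one.

The following is known [1], but the proof is short.

**Lemma 4.3.** *Every finite-dimensional complex representation of a monoid in $\mathbf{DA}$ can be made triangular, with diagonal entries in $\{0,1\}$.*

*Proof.* Let $\varrho$ be an irreducible representation, regarded as a function of words. Given $w$, choose $k$ with $p=h(w)^k$ idempotent. By (3), $h(w)^{k+1}=p\,h(w)\,p=h(w)^k$. So $\varrho(w)$ has eigenvalues in $\{0,1\}$, and its trace is the rank of $\varrho(p)$.

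If $w'$ has the same set of letters as $w$, and has idempotent power $p'$, then $pp'p=p$ and $p'pp'=p'$. The two ranks are therefore equal. So the trace of $\varrho(w)$ depends only on the set of letters of $w$.

In particular $\operatorname{tr}\varrho(xab)=\operatorname{tr}\varrho(xba)$ for all words $x$ and letters $a,b$. By Burnside's theorem, the $\varrho(x)$ span all matrices. Hence the $\varrho(a)$ commute, and $\varrho$ has dimension one. A composition series now triangularises any representation. ∎

Given a limit response $F$, let $I$ be the ideal of those $\mu\in R$ with $F(x\mu y)=0$ for all $x,y\in M$, and put $S=R/I$. Since $|F(x\mu y)|\le\|\mu\|$, the quotient seminorm is a submultiplicative norm on $S$. The image of $M$ in $S$ is the syntactic monoid of $F$.

We shall use the elementary fact that a unipotent element $\xi$ with bounded powers is the identity. This holds because $\xi^n$ is a polynomial in $n$.

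**Proposition 4.4.** *If $K$ is noisy, the syntactic monoid of any limit response is finite and belongs to $\mathbf{DA}$.*

*Proof.* By Lemma 4.2, there is $\lambda\in(0,1)$ such that every letter can be written as

$$a=\lambda+(1-\lambda)\xi_a,\qquad\|\xi_a\|\le1. \tag{4}$$

For finiteness we argue in the manner of Szegő. Let $\delta$ be the least distance between distinct values of $F$. Let $H$ be a nonzero difference of two translates $w\mapsto F(xwy)$, and let $a_1\cdots a_k$ be a shortest word on which $H$ is nonzero. The product $(a_1-\lambda)\cdots(a_k-\lambda)$ is this word plus a combination of shorter words. Therefore

$$\delta\le|H(a_1\cdots a_k)|=\big|H\big((a_1-\lambda)\cdots(a_k-\lambda)\big)\big|\le2(1-\lambda)^k.$$

This bounds $k$. So a translate is determined by its values on finitely many fixed words, and there are only finitely many translates. Each has finitely many values, so the syntactic monoid is finite and $S$ is finite-dimensional.

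To prove (3), let $w$ be a nonempty word whose image $p\in S$ is a nonzero idempotent, the other cases being trivial. Let $w'$ use only letters of $w$. Then $w'$ is a proper subsequence of some power of $w$. In that power, expand every letter outside the subsequence by (4), and multiply on both sides by $p$. We obtain

$$p=t\,\xi+(1-t)\,\eta,\qquad \xi=pw'p,$$

where $0<t<1$, and $\xi,\eta\in pSp$ have norm at most $1$.

We finish with the classical argument that the unit of a normed algebra is an extreme point of its unit ball [4]. If $z$ is an eigenvalue of $\xi$ in the algebra $pSp$, then $1=tz+(1-t)z'$ for an eigenvalue $z'$ of $\eta$. Both lie in the closed unit disc, so $z=1$. Thus $\xi$ is unipotent in $pSp$ with bounded powers, and $\xi=p$. ∎

*Proof of Theorem 4.1.* Proposition 1.6 shows that the third condition implies the second, which plainly implies the first. Suppose that the first holds, and let $F$ be a limit response.

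By Proposition 4.4 and Lemma 4.3, the left regular representation of $S$ can be made triangular. Each diagonal entry is a unital homomorphism $\chi\colon R\to\mathbb C$ taking values $0$ and $1$ on letters. As $\chi(\mu)$ is an eigenvalue of multiplication by $\mu$, we have $|\chi(\mu)|\le\|\mu\|$.

Since $F$ is nonconstant, some letter $a$ differs from $1$ in $S$. Its powers are bounded, so it is not unipotent. Hence $\chi(a)=0$ for one of the diagonal entries $\chi$. By Lemma 2.1, $\chi|_A$ is a veto. ∎

The causal structure matters here. Suppose that two binary parents are combined by a Boolean function, and that the result is erased at a rate $\theta\in(0,\frac12]$. If the function is conjunction, the indicator of $\{1\}\times\{1\}$ is a veto. If it is exclusive or, neither level set is a product, so there is no macroscopic cause. There would be one if the two parents were regarded as a single variable.

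### 4.2 Application: the logic of macroscopic causes

Having decided when macroscopic causes exist, we ask what they can say. A property of ordered populations of all sizes is a language $L\subseteq A^*$. A letter $e$ is *neutral* for $L$ if inserting it anywhere in a word does not affect membership. One may think of $e$ as the state of an individual who takes no part. In this section $A$ is a single variable.

We say that $K$ *transmits* $L$ if there are uniformly bounded functions $g_n\colon B^n\to\mathbb R$ with $g_nK^{\otimes n}=1_L$ on $A^n$ for every $n$. After an affine rescaling, this says that membership of $L$ is an exact two-valued cause in populations of every size, with effects a fixed distance apart.

Let $\mathrm{FO}^2$ denote first-order logic over positions of a word, with their order and a predicate for each letter, in which only two variable names may be used. Thérien and Wilke [20] proved that a language is definable in $\mathrm{FO}^2$ if and only if its syntactic monoid is finite and belongs to $\mathbf{DA}$.

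**Theorem 4.5.** *Let $L\subseteq A^*$ have a neutral letter. The following are equivalent:*

1. *some finite noisy mechanism transmits $L$;*
2. *the erasure mechanism of every rate $0<\theta<\frac12$ transmits $L$;*
3. *$L$ is definable in $\mathrm{FO}^2$.*

*Erasure at rate $\frac12$ transmits $L$ if and only if membership depends only on the set of letters that occur. Erasure at a greater rate transmits $L$ if and only if $L$ is $\varnothing$ or $A^*$.*

*Proof.* We may assume that $L$ is neither $\varnothing$ nor $A^*$. If a mechanism transmits $L$, then a positive multiple of $1_L$ is a limit response, with the neutral letter as reference input. So the first condition implies the third, by Proposition 4.4. The second clearly implies the first.

*Rates below one half.* Suppose that the syntactic morphism $h\colon A^*\to\mathcal M$ has $\mathcal M\in\mathbf{DA}$, and let $\tau=\theta/(1-\theta)<1$. In the monoid algebra $\mathbb C\mathcal M$, put

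$$\Phi(?)=1,\qquad\Phi(a)=\frac{h(a)-\theta}{1-\theta},$$

and extend $\Phi$ multiplicatively to words. This is a noncommutative form of the unbiased estimator familiar from lossy population recovery [14]. By independence, the expected value of $\Phi(y)$ on input $x$ is $h(x)$. We take $g_n(y)$ to be the sum of the coefficients of $\Phi(y)$ on $h(L)$. It remains to show that $\Phi$ is bounded on $A^*$.

Use Lemma 4.3 to write the elements of $\mathbb C\mathcal M$ as triangular $d\times d$ matrices. Where $h(a)$ has diagonal entry $1$ or $0$, the matrix $\Phi(a)$ has diagonal entry $1$ or $-\tau$ respectively. We show by induction on $A'\subseteq A$ that $\Phi$ is bounded on words over $A'$. The case $A'=\varnothing$ is trivial.

Call a word over $A'$ a *block* if it contains every letter of $A'$ and no proper prefix of it does. Every word over $A'$ is a sequence of blocks followed by a word that misses a letter. By induction, $\Phi$ is bounded on words that miss a letter, and hence on blocks. So it suffices to bound products $X_1\cdots X_m$ of images of blocks.

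Let $p$ be an idempotent power of the image under $h$ of a block, and put $p'=1-p$. Write $\varepsilon$ for the sum of coefficients, which is an algebra homomorphism. By (3), we have $pXp=\varepsilon(X)p$ for every $X$ in the unital algebra generated by $h(A')$. Moreover $\varepsilon(X_i)=1$ and $\varepsilon(p')=0$. Expand

$$X_1\cdots X_m=\sum_{p_0,\dots,p_m\in\{p,p'\}}p_0X_1p_1\cdots X_mp_m.$$

A term with a $p'$ anywhere between two occurrences of $p$ vanishes, and $pX_ip=p$.

The matrices $p'X_ip'$ are uniformly bounded, and their diagonal entries have modulus at most $\tau$. Indeed, at a given diagonal position, either every letter of $A'$ has entry $1$ under $h$, in which case $p'$ has entry $0$, or some letter of the block contributes a factor $-\tau$. A product of $i$ such triangular matrices therefore has norm $O(\gamma_i)$, where $\gamma_i=(i+1)^d\tau^i$.

The term in which every $p_j$ is $p'$ has norm $O(\gamma_m)$. Every other surviving term is determined by the lengths $i,l\ge0$ of its initial and final runs of $p'$, and has norm $O(\gamma_i\gamma_l)$. As $\sum_i\gamma_i<\infty$, the whole sum is bounded independently of $m$. So the third condition implies the second.

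*Rate one half.* Suppose that $L$ is transmitted, and form the algebra $S$ of Section 4.1. By Lemma 4.2, each $\xi_a=2a-1$ has norm at most $1$. In triangular form its diagonal entries are $\pm1$. So $\xi_a^2$ and $(\xi_a\xi_b)^2$ are unipotent with bounded powers, and equal $1$. Hence $a^2=a$ and $ab=ba$ in $S$, and membership of $L$ depends only on the set of letters.

Conversely, by inclusion and exclusion, the indicator of any such language is a linear combination of the functions $x\mapsto\prod_i1_N(x_i)$ for $N\subseteq A$. Each of these is the expected value of $\prod_i\phi(y_i)$, where $\phi$ is $1$ on $N\cup\{?\}$ and $-1$ elsewhere.

*Rates above one half.* The proof of Theorem 4.1 obtains a veto from any limit response. By Example 1.7 there is none. ∎

Thus "at least ten individuals received treatment $a$" and "the first individual treated received $a$" are transmitted at every erasure rate below one half. No noisy mechanism, however slight the noise, transmits "more received $a$ than $b$", "an even number received $a$", or "the treatments $a$ and $b$ alternated", when untreated individuals may also be present.

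## Further Directions

The main case left open is that of a mechanism that is not noisy, with no anonymity assumed. Example 3.5 suggests replacing tallies by functions with values in finite monoids of matrices. We do not know whether these always suffice, nor whether the existence of a macroscopic cause is decidable for a mechanism with rational entries.

We have also bounded the size of a summary at only one mechanism. To bound it at every vertex at once, a tally for one mechanism must be compatible with the mechanisms upstream of it. A criterion for this would need to involve the whole causal structure.

Finally, equation (1) is required at every configuration, including those to which the prior gives very little weight. This is appropriate when any configuration may be brought about by intervention. Asking for agreement only on average leads to a different question, closer to the approximate results of [3, 7].
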